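# From Mixed Clients to Task Experts: Halfspace Depth Determines the Cost of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ clients holds an unknown mixture of $M$ linear regression tasks in $d$ dimensions. Salehi et al. (2026) approximately recover the task experts when every task has a nearly pure client and a labeled public sample. We ask which client populations permit efficient recovery with neither, and we answer for every mixing matrix $A$. Each task may have its own unknown sub-Gaussian input distribution, subject to a small-ball condition, and the label noise has a known law. The answer is an integer $k(A)$, the largest open halfspace depth among the normalized columns of $A$. Our algorithm, FedPeel, finds the number of tasks and recovers every expert to error $\varepsilon$ from $O(d^{4k(A)}+d/\varepsilon^2)$ samples, in time $O(d^{O(k(A))}/\varepsilon^2)$. Conversely, for every $A$, statistical query algorithms have cost $\Omega(d^{k(A)})$. Populations of full column rank have depth one, however mixed their clients are. For uniformly random mixtures, the depth is one when $N\ge M$ and of order $M$ when $N\le 0.99M$.

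## 1 Introduction

A client in a federation rarely holds data from a single source. Salehi et al. (2026) describe this situation as *compound heterogeneity*. Client $i$ samples from $\sum_m\alpha_{im}\mathcal P_m$, where the tasks $\mathcal P_m$ are shared and the proportions are hidden. A mixed client is best served by routing inputs among task experts, so those experts must first be extracted from mixed data.

Their analysis assumes that all tasks share a feature second moment, which makes every client optimum a barycenter of the experts. They project each expert onto the convex hull of these optima, using public data labeled by task. The error bound is proportional to the impurity of the purest available client, called an anchor. They also show that optima in the interior of the simplex do not determine its vertices.

This leaves the basic question open. *If clients may report more than their own optima, which populations make the experts efficiently recoverable?* Anchors, the rank of $A=(\alpha_{im})$ and the sparsity of its rows are natural candidates. None of them gives the answer.

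The answer comes from the columns of $A$. Represent each task by the distribution of its samples over the clients. If a halfspace cuts off only a few of these $M$ points, then a signed combination of clients has positive weight on only a few tasks, and a polynomial of low degree can cancel them all. If instead some point lies deep inside the configuration, the remaining tasks can stand in for any few that are canceled. We turn the first observation into an algorithm and the second into a matching lower bound. Our contributions are the following.

- **Recovery from every population.** All experts can be recovered in time $d^{O(k(A))}$, with the parametric dependence $d/\varepsilon^2$ on the accuracy (Theorem 1). This requires no anchors, task labels or shared second moment, and no knowledge of $M$ or of the proportions.
- **A matching limit for every population.** For each fixed $A$, statistical query algorithms have cost $\Omega(d^{k(A)})$, even if they know $A$ and the labels are noiseless (Theorem 2).
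- **Consequences for federations.** Full column rank gives depth one. Populations of the same size and rank can have depth two or depth proportional to $M$. Dirichlet populations with concentration at least one pass from depth of order $M$ to depth one at $N/M=1$ (Propositions 1 and 2).

**Closest work.** Besides Salehi et al. (2026), several works separate components from multiple unlabeled mixtures. They assume disjoint supports (Lee et al., 2013), or full column rank together with a separability or independence condition (Katz-Samuels et al., 2019; Roberts et al., 2022; Kanamori et al., 2026). Jain et al. (2023) allow general task-specific inputs, but require each batch to come from essentially one task. Recent algorithms for a single mixture use Gaussian inputs (Cao et al., 2026; Candocia et al., 2026). We know of no earlier result that determines the complexity of expert recovery as a function of the mixing matrix. Appendix A extends the comparison and credits the techniques we use.

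## 2 Problem Formulation

The mixing matrix $A\in[0,1]^{N\times M}$ has rows that sum to one and no zero column. Client $i$ draws independent samples from
$$\mathcal D_i=\sum_{m=1}^M\alpha_{im}\mathcal P_m .$$
Under $\mathcal P_m$, the feature vector $x\in\mathbb R^d$ has an unknown law $\mu_m$, and
$$y=\langle\theta_m,x\rangle+\zeta .$$
This is the frozen-feature model with a scalar output, after subtracting the backbone. The noise $\zeta$ is independent of $x$ and has a known law $\nu$, common to all tasks. We assume that $\nu$ has all moments and a nowhere vanishing characteristic function. Gaussian, Laplace and zero noise qualify. The goal is to estimate the set of experts $\{\theta_1,\dots,\theta_M\}$.

For a homogeneous polynomial $g$, let $\|g\|$ be the Frobenius norm of its symmetric coefficient tensor.

**Assumption 1 ($\lambda$-Regular Instance).** The following hold for every task $m$, with $\lambda\in(0,1]$.

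1. *Bounded, distinct experts.* $\|\theta_m\|\le1/\lambda$, and $\|\theta_m-\theta_{m'}\|\ge\lambda$ for $m'\ne m$.
2. *Sub-Gaussian inputs.* $\mathbb E_{\mu_m}\exp(\lambda^2\langle v,x\rangle^2)\le2$ for every unit vector $v$.
3. *Small-ball condition.* $\mu_m\{|g(x)|\ge\lambda\|g\|\}\ge\lambda$ for every homogeneous polynomial $g$ of degree at most $3M^2$.

Part 3 asks only that a small fraction of each task stay away from any given polynomial surface. It holds, with $\lambda$ independent of $d$, if a constant fraction of the inputs carries an independent Gaussian perturbation of constant size (Lemma 2). The laws $\mu_m$ may coincide, overlap or have disjoint supports. In particular, the ideal router need not have any parametric form.

We treat $A$, $\lambda$ and $\nu$ as fixed and study the dependence on $d$ and on the accuracy. For lower bounds we use the statistical query (SQ) model of Kearns (1998). A query names a client $i$ and a function $\varphi:\mathbb R^{d+1}\to[-1,1]$, and receives $\mathbb E_{\mathcal D_i}\varphi$ up to an adversarial error of at most $\tau$. This models protocols that use client data through averages, such as gradients or EM updates. The *cost* of $Q$ adaptive queries is $Q/\tau^2$.

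## 3 A Depth Characterization of Expert Recovery

We define the depth of a population, state the two main theorems, and then evaluate the depth in examples. All proofs are in Appendix B.

### 3.1 Halfspace Geometry of Client Populations

The *signature* $a_m\in\Delta^{N-1}$ of task $m$ is the $m$th column of $A$, divided by its sum. For a nonempty set $T\subseteq[M]$, let $V_T=\operatorname{span}\{a_m:m\in T\}$.

**Definition 1 (Population Depth).** For $b\in V_T$, let
$$\operatorname{depth}_T(b)=\min_{\substack{w\in V_T\setminus\{0\}\\ \langle w,b\rangle\ge0}}\#\{m\in T:\langle w,a_m\rangle>0\},
\qquad k(A)=\max_{T}\max_{b\in V_T}\operatorname{depth}_T(b).$$

Suppose that $b$ lies in the convex hull of the signatures in $T$. If they all coincide, its depth is $|T|$. Otherwise it is the least number of them in an open halfspace of their affine hull whose closure contains $b$. This is the open version of the halfspace depth of Tukey (1975). Always $1\le k(A)\le M$.

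**Lemma 1 (Depth Alternative).**

(a) There are $T$ and $b\in V_T$ such that, for every $S\subseteq T$ with $|S|<k(A)$, the point $b$ is in the interior, relative to $V_T$, of $\operatorname{cone}\{a_m:m\in T\setminus S\}$.

(b) For every nonempty $T$ there are nonzero vectors $w_1,\dots,w_L\in V_T$ of norm at most one, with $\sum_jw_j=0$, such that each $w_j$ has positive inner product with at most $k(A)$ signatures in $T$. Moreover $L\le1+\dim\operatorname{span}\{w_j\}$.

We call the $w_j$ *contrasts*. Part (b) drives the algorithm, and part (a) drives the lower bound.

### 3.2 Expert Recovery and Its Computational Limits

FedPeel receives a degree $k$, an accuracy $\varepsilon$ and one tuning integer $\Gamma$. It is given neither $A$ nor $M$.

**Theorem 1 (Recovery from an Arbitrary Population).** For every $A$ and $\lambda$ there is a number $\Gamma_0$ with the following property. Let $\Gamma\ge\Gamma_0$, $k(A)\le k\le M$ and $\varepsilon\in(0,1/2]$. On every $\lambda$-regular instance with mixing matrix $A$, with probability at least $0.9$, FedPeel returns exactly $M$ vectors satisfying
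$$\min_{\pi\in S_M}\max_m\|\hat\theta_{\pi(m)}-\theta_m\|\le\varepsilon ,$$
and uses at most
$$K\big(d^{4k}+d/\varepsilon^2\big)\ \text{ samples}\qquad\text{and}\qquad Kd^{O(k)}/\varepsilon^2\ \text{ arithmetic operations}.$$
Here $K$ depends only on $\Gamma$, $N$ and $\nu$. The algorithm can also be run with $Kd^{O(k)}\log(1/\varepsilon)$ statistical queries of tolerance $\varepsilon^2d^{-O(k)}/K$.

Under Gaussian noise, the term $d/\varepsilon^2$ is necessary even for one task. The theorem is consistent with both impossibility results of Salehi et al. (2026). It recovers the experts only up to a permutation, as their Theorem 3 requires. It also uses statistics other than the client optima, to which their Theorem 4 is restricted.

**Theorem 2 (Lower Bound for an Arbitrary Population).** For every $A$ there are $\lambda,c>0$ such that the following holds for every noise law and all large $d$. There is a family of $\lambda$-regular instances with mixing matrix $A$, orthonormal experts and inputs in $[-1,1]^d$. Any SQ algorithm that recovers the experts to error $1/2$ with probability at least $1/2$ on each of them has cost
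$$Q/\tau^2\ge c\,d^{k(A)} .$$

Decreasing $\lambda$ enlarges the class of instances, so the two theorems combine as follows.

**Corollary 1 (Characterization).** For every $A$ and every sufficiently small $\lambda$, the optimal SQ cost of recovery to error $1/2$ is $d^{\Theta(k(A))}$ as $d\to\infty$. The constants in the exponent are absolute.

The barrier is computational. Given exponential time, $K(d^3+d/\varepsilon^2)$ samples suffice for every population (Remark 1 in Appendix B.4).

Recovery also transfers to routing. Replacing the true experts by the estimates changes the root mean squared error of any router, at any client, by $O(\varepsilon)$. This is because each prediction moves by at most $\max_m|\langle\hat\theta_{\pi(m)}-\theta_m,x\rangle|$.

### 3.3 Consequences for Client Populations

Let $\bar\alpha_m=N^{-1}\sum_i\alpha_{im}$ be the population share of task $m$.

**Proposition 1 (Bounds on the Depth).** For every $A$,
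$$\frac{M}{2\operatorname{rank}A}\le k(A)\le M-\operatorname{rank}A+1,
\qquad k(A)\le\max_i\#\{m:\alpha_{im}\ge\bar\alpha_m\}.$$

Thus full column rank gives $k(A)=1$. This includes every anchored population of Salehi et al. (2026), because anchors of impurity below $1/2$ form a strictly diagonally dominant submatrix. For these populations, Theorem 1 drives the error to zero at any fixed impurity.

The last bound shows that recovery can be efficient with far fewer clients than tasks. It is enough that each client holds an average or larger share of only a few tasks. Random mixtures behave differently.

**Proposition 2 (Transition for Dirichlet Populations).** Let the rows of $A$ be independent and symmetric Dirichlet, with a fixed concentration of at least one. If $N\ge M$, then $k(A)=1$ almost surely. For every $\rho<1$ there is $c_\rho>0$ such that, if $N\le\rho M$, then $k(A)\ge c_\rho M$ with probability tending to one as $M\to\infty$.

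So $0.99M$ random clients improve the exponent of a single client by at most a constant factor, while $M$ clients make it an absolute constant.

Rank alone does not determine the cost. Take $M=2N$, give each client two private tasks, and perturb the matrix slightly and generically. Proposition 1 gives depth at most two. A Dirichlet matrix of the same size has depth of order $M$. In both matrices, every $N$ columns are linearly independent.

## 4 FedPeel: The Recovery Algorithm

Pool the data by choosing a client $I$ uniformly and drawing one of its samples. Let $J$ be the hidden task and let $z=(x,y)$. Given $J$, the client is independent of $z$, and $\mathbb E[e_I\mid J]=a_J$.

Write $\ell_\theta(z)=y-\langle\theta,x\rangle$. Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ in $z$. An element of $\mathcal H_j$ is *monic* if its coefficient of $y^j$ is one.

**Reducing the label noise.** Fix a Schwartz probability density $\kappa$ whose Fourier transform has compact support, and let $\xi\sim\kappa$ be independent of the data. Write $\mathbb E_h$ for the pooled expectation when the label is replaced by $\langle\theta_J,x\rangle+h\xi$. Deconvolution lets us estimate $\mathbb E_h$ for any fixed $h>0$, and $\mathbb E_0$ on polynomials (Lemma 3). Every expectation below is estimated from fresh samples.

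**Why predicting the client separates the tasks.** Suppose there is no noise. Let $f(z)\in\Delta^{N-1}$ predict the client so well that, on each level set of $f$, the residual $e_I-f$ is orthogonal to $\mathcal H_{2k}$. Take a contrast $w_j$, and let $p_j$ be the product of the $\ell_{\theta_m}$ over the tasks where $w_j$ is positive, padded to degree $k$. Then
$$\langle w_j,b\rangle\,\mathbb E[p_j^2\mathbf 1_{f=b}]=\mathbb E[\langle w_j,a_J\rangle p_j^2\mathbf 1_{f=b}]\le0 .$$
Hence $p_j$ vanishes on every level set with $\langle w_j,b\rangle>0$, and least squares can find a vanishing polynomial there.

On the remaining level sets every $\langle w_j,b\rangle$ is zero, because the contrasts sum to zero. The same identity then forces $p_j$ to vanish on the samples of any task where $w_j$ is negative. The small-ball condition shows that the residual of such a task must divide one of the fitted polynomials. This reveals one expert, which we mask before repeating. The contrasts appear only in the analysis.

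**Subroutine $\mathrm{Peel}(\hat\theta_1,\dots,\hat\theta_t;\delta)$.** Put $s=\delta^\Gamma$ and $h=s^4$.

1. *Mask.* Let $W=\{z:|\ell_{\hat\theta_r}(z)|>s\text{ for all }r\le t\}$.
2. *Predict the client.* Partition $\Delta^{N-1}$ by a grid into $B$ pieces of diameter at most $s$, and put $\eta=s^3/B$. The *cells* of a predictor $f$ are the sets $W\cap f^{-1}(\text{piece})$. For a cell $Z$ and $g\in\mathcal H_{2k}^N$ with $\sum_i\|g_i\|^2\le1$, define
$$G_Z(g)=\mathbb E_h\big[\mathbf 1_Z\big(2\langle e_I-f(z),g(z)\rangle-\|g(z)\|^2\big)\big].$$
Start from a constant $f$. While some estimated gain $G_Z(g)$ is at least $2\eta^2$, replace $f$ by the pointwise Euclidean projection of $f+\mathbf 1_Zg$ onto the simplex.
3. *Fit.* For every union $Z$ of final cells, let $\hat p_Z$ be the monic element of $\mathcal H_k$ that minimizes the estimate of
$$\Psi_Z(p)=s^{-1}\mathbb E_h[\mathbf 1_Zp^2]+\mathbb E_h[p^2]+\|p\|^2 .$$
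4. *List.* Let $U_Z\subseteq\mathbb R^d$ be spanned by the right singular vectors of the map $v\mapsto\partial_v\hat p_Z$, $v\in\mathbb R^d$, whose singular values exceed $s$. Return the union over $Z$ of $\delta/2$-nets of the radius-$\Gamma$ ball of $U_Z$.

**Algorithm FedPeel.** Put $\delta_\Gamma=1/\Gamma$ and $\delta_{t-1}=\delta_t^{4\Gamma}$. Start from the empty tuple.

1. *Search and select.* For $t=1,\dots,\Gamma$, extend each tuple of length $t-1$ by each output of $\mathrm{Peel}(\text{tuple};\delta_t)$. Stop at the first tuple for which the estimate of $\operatorname{Res}=\mathbb E_0\prod_{r\le t}\ell_{\hat\theta_r}^2$ is at most $1/\Gamma$.
2. *Refine.* Repeat the following simultaneous update $\lceil\log_2(1/\varepsilon)\rceil$ times, with $\omega_m=\prod_{r\ne m}\ell_{\hat\theta_r}$:
$$\hat\theta_m\leftarrow\hat\theta_m+\mathbb E_0[\omega_m^2xx^\top]^{-1}\,\mathbb E_0[\omega_m^2\ell_{\hat\theta_m}x].$$

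Call the estimates in the search *accurate* if every $G_Z(g)$ has error at most $\eta^2$, every $\Psi_Z(p)$ has error at most $\|p\|^2/2$, and every $\operatorname{Res}$ has error at most $1/(2\Gamma)$.

**Proposition 3 (One More Expert).** In the setting of Theorem 1, let $\delta\le1/2$ and $0\le t<M$. Suppose that the estimates are accurate and that $\hat\theta_1,\dots,\hat\theta_t$ are within $\delta^{4\Gamma}$ of $t$ distinct experts. Then some output of Peel is within $\delta$ of one of the other experts.

## 5 Conclusion and Future Work

Under Assumption 1, the experts can be recovered from every client population, and the depth of the population determines the SQ exponent up to a constant factor. Anchors are one way to have depth one. Task labels are needed only to name the recovered experts.

The result has limits. The constant $K$ is very large, since the algorithm enumerates all unions of cells, so FedPeel is not a practical method as written. Unlike Salehi et al. (2026), we assume scalar outputs and a known common noise law. The lower bound covers SQ algorithms only, and its tasks have different second moments. It remains open whether a shared second moment lowers the exponent for some populations, and what replaces the depth for classification.

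## Appendix A: Related Work

**Federated and Multi-Source Mixtures.** Marfoq et al. (2021) model clients as mixtures and fit the components by federated EM. Training a classifier to predict the source of a sample, in order to separate components, appears in Lee et al. (2013) and Roberts et al. (2022). We use the same idea. Our analysis determines, for each mixing matrix, the degree of the tests that this predictor must pass.

**Mixtures of Regressions and Experts.** Chaganty and Liang (2013) assume one input law for all components. Li and Liang (2018) allow Gaussian inputs with different covariances. Cao et al. (2026) learn the joint law under standard Gaussian inputs in time polynomial in both $d$ and $M$, which is a far better dependence on $M$ than ours. Candocia et al. (2026) analyze gradient EM when the inputs form separated Gaussian clusters. Theorem 2 with $N=1$ shows that a single mixture satisfying only Assumption 1 has SQ cost $\Omega(d^M)$.

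**Techniques.** Step 2 of Peel is a vector-valued form of multicalibration (Hébert-Johnson et al., 2018), computed by the level-set boosting of Globus-Harris et al. (2023). Fitting a polynomial that vanishes on a union of hyperplanes, and then differentiating it, comes from generalized PCA (Vidal et al., 2005). The noise reduction uses deconvolution kernels (Stefanski and Carroll, 1990). For one client, the bit patterns in our lower bound are essentially the planted orthogonal vectors of Kühnemann et al. (2025). We extend that construction to arbitrary populations and then use the Fourier argument of Blum et al. (1994). Proposition 2 follows the standard net argument for almost Euclidean subspaces of $\ell_1$, whose study goes back to Kashin (1977).

## Appendix B: Theoretical Results and Proofs

**Notation.** Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $A$ and $\lambda$, and $K$ depends only on $\Gamma$, $N$ and $\nu$. None depends on $d$ or $\varepsilon$. We take $\Gamma_0$ larger than $M$, $1/\lambda$ and each of the finitely many constants $C$ and $1/c$. For homogeneous $p$, write $p|_m(x)=p(x,\langle\theta_m,x\rangle)$.

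We use three facts about homogeneous polynomials $p$ and $q$ of degrees $j$ and $j'$.

- **(P1)** $|p(z)|\le\|p\|\|z\|^j$, and the map $v\mapsto\partial_vp$ has Hilbert–Schmidt norm at most $j\|p\|$.
- **(P2)** $\binom{j+j'}{j}^{-1/2}\|p\|\|q\|\le\|pq\|\le\|p\|\|q\|$. The lower bound is Bombieri's inequality (Beauzamy et al., 1990).
- **(P3)** Every fixed $L^r$ norm of a product of boundedly many linear forms is at most $C$ times the product of their norms. This holds under each $\mu_m$ and under $\mathbb E_h$ for $h\le1$, by Hölder's inequality and Assumption 1.

### B.1 Depth Geometry

**Proof of Lemma 1.** For (a), let $(T,b)$ attain $k(A)$. Suppose that $b$ is not interior to the cone for some $S$ with $|S|<k(A)$. Then a nonzero $w\in V_T$ is nonpositive on the cone and satisfies $\langle w,b\rangle\ge0$. This gives $\operatorname{depth}_T(b)\le|S|$, a contradiction.

For (b), let $\mathcal C$ be the compact set of unit vectors in $V_T$ that are positive on at most $k(A)$ signatures in $T$. If $0\notin\operatorname{conv}\mathcal C$, then some $b\in V_T$ has $\langle w,b\rangle<0$ for all $w\in\mathcal C$. Its depth would exceed $k(A)$. Hence $0\in\operatorname{conv}\mathcal C$. A convex combination equal to zero with the fewest terms uses affinely independent points. Absorbing the weights into these points gives the $w_j$. ∎

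**Proof of Proposition 1.**

**Step 1. The rank upper bound.** Fix $T$ and $b$, and let $r=\dim V_T$. Choose a nonzero $w\in V_T$ orthogonal to $r-1$ independent signatures in $T$, with its sign chosen so that $\langle w,b\rangle\ge0$. It is positive on at most $|T|-r+1\le M-\operatorname{rank}A+1$ signatures.

**Step 2. The lower bound.** We show that $|T|\le2k(A)\dim V_T$ by induction on the dimension, the empty set being trivial. Let the contrasts for $T$ span a space of dimension $r\ge1$, so that $L\le2r$. Let $T'$ consist of the tasks in $T$ whose signatures are orthogonal to all contrasts. Then $\dim V_{T'}\le\dim V_T-r$. Since the contrasts sum to zero, every other task is positive for one of them. So $|T\setminus T'|\le2rk(A)$, which completes the induction.

**Step 3. The bound by client shares.** Given $T$ and $b$, choose $i$ with $b_i\ge N^{-1}\sum_{i'}b_{i'}$. Let $w$ be the projection of $e_i-\mathbf 1/N$ onto $V_T$. Then $\langle w,b\rangle\ge0$, and $\langle w,a_m\rangle$ has the sign of $\alpha_{im}-\bar\alpha_m$ for $m\in T$. If $w\ne0$, the bound follows. If $w=0$, every task in $T$ has $\alpha_{im}=\bar\alpha_m$, and the depth is at most $|T|$. ∎

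**Proof of Proposition 2.** If $N\ge M$, then $A$ has full column rank almost surely. Now let $N\le\rho M$.

**Step 1. The row space is almost Euclidean.** The rows of $A$ are normalized rows of a matrix of independent Gamma variables. Let $G$ be that matrix with entries centered and scaled to variance one. Every vector in the row space of $A$ has the form $v=G^\top u+t\mathbf 1$.

With probability tending to one, $\|G\|\le3\sqrt M$. Indeed, an $M\times M$ matrix of i.i.d. standardized entries with finite fourth moment has norm $(2+o(1))\sqrt M$ (Yin et al., 1988).

Fix $\|u\|=1$ and $|t|\le4$. The coordinates of $v$ are independent and log-concave with variance one. Their densities are therefore at most one (Lovász and Vempala, 2007). By the volume of the $\ell_1$ ball,
$$\Pr(\|v\|_1\le5\sigma M)\le(10\sigma M)^M/M!\le(10e\sigma)^M .$$
A product of $\sigma$-nets for $u$ and $t$ has at most $(9/\sigma)^{\rho M+1}$ points. When $\|G\|\le3\sqrt M$, rounding to this net changes $\|v\|_1$ by at most $4\sigma M$. For small $\sigma=\sigma(\rho)$, a union bound gives $\|v\|_1\ge\sigma M$ and $\|v\|_2\le7\sqrt M$ for all such $(u,t)$.

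If instead $\|u\|\le|t|/4$, then $\|v\|_1\ge|t|M/4$ and $\|v\|_2\le2|t|\sqrt M$. By homogeneity, $\|v\|_1\ge(\sigma/8)\sqrt M\|v\|_2$ on the whole row space.

**Step 2. A deep point.** Take $T=[M]$ and $b=A\mathbf 1$. For any $w$ admissible in Definition 1, the vector $v=A^\top w$ is nonzero and has nonnegative sum. If it has $n$ positive entries, then $\|v\|_1\le2\|v_+\|_1\le2\sqrt n\|v\|_2$. Hence $n\ge\sigma^2M/256$. ∎

### B.2 Polynomial and Deconvolution Tools

**Lemma 2 (Product Measures).** Let $x$ have independent coordinates, each with a law from a fixed finite family of laws with infinite support and all moments. Let $g$ have degree at most $D$, and let $g_D$ be its part of degree $D$. Then
$$\mathbb Eg^2\ge c\|g_D\|^2\qquad\text{and}\qquad\mathbb Eg^4\le C(\mathbb Eg^2)^2 ,$$
with constants that depend only on $D$ and the family. By the Paley–Zygmund inequality, $\Pr(|g|\ge c\|g_D\|)\ge c$.

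**Proof.** Expand $g$ in products of the orthonormal polynomials $P_r$ of the coordinates. Each coefficient of total degree $D$ is the corresponding monomial coefficient divided by at most $D$ leading coefficients. This gives the first bound.

For the second, we use the usual Bonami induction on the number of variables. Let $H=4\max\sum_{r=1}^D\|P_r\|_4^2$, with the maximum over the family. We claim that $\|g\|_4^2\le H^{\deg g}\|g\|_2^2$. Write $g=g_0+g'$, where $g'=\sum_{r\ge1}P_r(x_d)g_r$ and no $g_r$ involves $x_d$. Since $\mathbb E[g_0^3g']=0$,
$$\mathbb Eg^4\le\mathbb Eg_0^4+8\,\mathbb Eg_0^2g'^2+3\,\mathbb Eg'^4\le\big(\|g_0\|_4^2+4\|g'\|_4^2\big)^2 .$$
Also $4\|g'\|_4^2\le H\sum_{r\ge1}\|g_r\|_4^2$, and $\deg g_r<\deg g$ for $r\ge1$. The claim follows from $\|g\|_2^2=\sum_{r\ge0}\|g_r\|_2^2$. ∎

Conditioning on $x'$ shows that Part 3 of Assumption 1 holds for $x'+\sigma Z$, where $x'$ is arbitrary and $Z$ is an independent standard Gaussian vector.

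**Lemma 3 (Noise Reduction).**

(a) For $h>0$ there is a real Schwartz function $\chi$, depending only on $h$ and $\nu$, with the following property. Draw $u$ independently from the density $|\chi|/\|\chi\|_1$. Then $\|\chi\|_1\operatorname{sign}(\chi(u))F(I,x,y+u)$ is unbiased for $\mathbb E_hF$, for every measurable $F$ of polynomial growth.

(b) There are numbers $\beta_r$, depending only on $\nu$, such that $\sum_r\beta_r\partial_y^rF(x,y)$ is unbiased for $\mathbb E_0F$ for every polynomial $F$.

**Proof.** Let $\kappa_h$ be the density of $h\xi$. The function $\hat\kappa_h/\hat\nu$ is smooth and compactly supported. It is therefore the Fourier transform of a real Schwartz function $\chi$ with $\chi*\nu=\kappa_h$, which proves (a). On polynomials, averaging over $\zeta$ acts as $\sum_r\mathbb E[\zeta^r]\partial_y^r/r!$. The formal reciprocal of this series gives (b). ∎

The next lemma says that if each sample of a task nearly annihilates one of a few polynomials, then one of them nearly vanishes on the whole hyperplane of that task.

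**Lemma 4 (Covering).** Let $h\in(0,1]$ and $n\le2M+1$. Let $q_1,\dots,q_n$ be homogeneous, with degrees summing to at most $3M^2$ and with $\mathbb E_hq_r^2\le C$. Suppose that the sets $Y_1,\dots,Y_n$ cover $\mathbb R^{d+1}$, and that
$$\mathbb E_h[\mathbf 1_{J=m}\mathbf 1_{Y_r}q_r^2]\le Cs\qquad\text{for all }r .$$
Then $\min_r\|q_r|_m\|\le Cs^{1/(2n)}$.

**Proof.** Let $P=\prod_rq_r$. Hölder's inequality with $n$ equal exponents, applied on each $Y_r$, gives
$$\mathbb E_h[\mathbf 1_{J=m}|P|^{2/n}]\le Cs^{1/n}.$$
Every univariate polynomial $u$ of degree at most $3M^2$ satisfies $\mathbb E|u(\xi)|^{2/n}\ge c|u(0)|^{2/n}$. Indeed, both sides are homogeneous of the same degree, and the left side is continuous and positive on the unit sphere of coefficients.

Apply this for fixed $x$ to $u(\xi)=P(x,\langle\theta_m,x\rangle+h\xi)$. The small-ball condition and (P2) then give
$$\mathbb E_h[\mathbf 1_{J=m}|P|^{2/n}]\ge c\,\mathbb E_{\mu_m}\big|P|_m(x)\big|^{2/n}\ge c\|P|_m\|^{2/n}\ge c\min_r\|q_r|_m\|^2 .$$
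Comparing the two bounds proves the lemma. ∎

### B.3 Recovering One More Expert

**Proof of Proposition 3.** Write $\mathbb E$ for $\mathbb E_h$. Let $T$ be the set of tasks not yet approximated. Take contrasts $w_1,\dots,w_L$ from Lemma 1(b), fixed once for each $T$, so that they depend only on $A$. We have $L\le M+1$.

Let $S_j=\{m\in T:\langle w_j,a_m\rangle>0\}$. Fix a vector $\theta_0$ of norm $1+1/\lambda$, and define the monic polynomials
$$p_j=\ell_{\theta_0}^{\,k-|S_j|}\prod_{m\in S_j}\ell_{\theta_m}\in\mathcal H_k .$$
Since $s\le2^{-\Gamma}$, we may assume that $s$ is smaller than any given constant $c$.

**Step 1. The final predictor is calibrated.** Projection onto the simplex does not increase the distance to $e_I$. Each update therefore lowers $\mathbb E\|e_I-f\|^2\in[0,2]$ by at least its true gain, which is at least $\eta^2$. The loop stops after at most $2/\eta^2$ updates, and then every true gain is at most $3\eta^2$.

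Apply this to $g=\pm\eta\,w_jp_j^2$, whose norm is at most $C\eta\le1$. For every cell $Z$, (P3) gives
$$2\eta\,\big|\mathbb E[\mathbf 1_Z\langle w_j,e_I-f\rangle p_j^2]\big|\le\eta^2(3+\mathbb Ep_j^4)\le C\eta^2 .$$
We may replace $e_I$ by $a_J$, because $I$ is independent of $z$ given $J$. Summing over at most $B$ cells, every union $Z$ of cells satisfies
$$\big|\mathbb E[\mathbf 1_Z\langle w_j,a_J-f\rangle p_j^2]\big|\le Cs^3. \tag{1}$$

**Step 2. The positive tasks are canceled.** If $\langle w_j,a_J\rangle>0$, then $J\in S_j$ or $J\notin T$.

When $J\in S_j$, the polynomial $p_j$ has the factor $\ell_{\theta_J}(z)=h\xi$. Hence $\mathbb E[\mathbf 1_{J\in S_j}p_j^2]\le Ch^2$.

When $J\notin T$, one of the masking residuals equals $\langle\theta_J-\hat\theta_r,x\rangle+h\xi$ with $\|\theta_J-\hat\theta_r\|\le s^4$. Its second moment is at most $Cs^8$. Chebyshev's inequality gives $\Pr(J\notin T,\ z\in W)\le Cs^6$, and Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{J\notin T}\mathbf 1_Wp_j^2]\le Cs^3$.

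Write $u_-=\max(-u,0)$. Combining these bounds with (1), every union $Z$ of cells satisfies
$$\mathbb E[\mathbf 1_Z\langle w_j,f\rangle p_j^2]+\mathbb E[\mathbf 1_Z\langle w_j,a_J\rangle_-\,p_j^2]\le Cs^3. \tag{2}$$

**Step 3. Split the cells into a bounded number of regions.** Let $Z_j$ be the union of the cells whose piece satisfies $\langle w_j,\cdot\rangle\ge s$ throughout. By (2),
$$\mathbb E[\mathbf 1_{Z_j}p_j^2]\le Cs^2. \tag{3}$$
Let $Z_0$ be the union of the remaining cells. On $Z_0$ we have $\langle w_j,f\rangle\le2s$ for every $j$. The contrasts sum to zero, so also $\langle w_j,f\rangle\ge-2Ls$ there.

The nonzero vector $w_1\in V_T$ is not orthogonal to all signatures in $T$. Using the zero sum again, there are $m\in T$ and $j_0$ with $\langle w_{j_0},a_m\rangle<0$. Applying (2) to $Z_0$ and $j_0$ gives
$$\mathbb E[\mathbf 1_{J=m}\mathbf 1_{Z_0}p_{j_0}^2]\le Cs. \tag{4}$$

**Step 4. A fitted polynomial nearly vanishes on task $m$.** By (3), $\Psi_{Z_j}(p_j)\le C$. The estimated form lies between $\Psi_{Z_j}/2$ and $3\Psi_{Z_j}/2$. So $\hat p_j:=\hat p_{Z_j}$ satisfies
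$$\mathbb E[\mathbf 1_{Z_j}\hat p_j^2]\le Cs,\qquad\mathbb E\hat p_j^2\le C,\qquad\|\hat p_j\|\le C .$$
Apply Lemma 4 to the following pairs of a set and a polynomial:

- $(Z_j,\hat p_j)$ for $1\le j\le L$;
- $(Z_0,p_{j_0})$, using (4);
- $(\{|\ell_{\hat\theta_r}|\le s\},\ell_{\hat\theta_r})$ for $r\le t$.

These sets cover $\mathbb R^{d+1}$. There are at most $2M+1$ pairs, with total degree at most $(M+2)M+M-1\le3M^2$. Hence one of the polynomials has a restriction to task $m$ of norm at most $Cs^{1/(4M+2)}$.

Since $m\notin S_{j_0}$, separation and (P2) give $\|p_{j_0}|_m\|\ge c$. Since $m\in T$, each $\|\ell_{\hat\theta_r}|_m\|$ is at least $\lambda/2$. For small $s$, the polynomial must therefore be some $\hat p_j$:
$$\|\hat p_j|_m\|\le Cs^{1/(4M+2)}. \tag{5}$$

**Step 5. Read off the expert.** Let $v\in\mathbb R^d$ be a unit vector orthogonal to $U_{Z_j}$, so that $\|\partial_v\hat p_j\|\le s$. Put $u=\langle\theta_m,v\rangle$. Because $\hat p_j$ is monic,
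$$u^k=\hat p_j(0,u)=\hat p_j|_m(v)-\int_0^1(\partial_v\hat p_j)(\sigma v,u)\,d\sigma .$$
By (P1) and (5), $|u|^k\le Cs^{1/(4M+2)}+Cs$. Hence
$$\operatorname{dist}(\theta_m,U_{Z_j})\le C\delta^{\Gamma/(k(4M+2))}\le\delta/2$$
when $\Gamma_0$ is large. The projection of $\theta_m$ onto $U_{Z_j}$ has norm at most $\Gamma$. So the net contains a point within $\delta$ of $\theta_m$. ∎

### B.4 Selection, Refinement and Finite-Sample Guarantees

**Proof of Theorem 1.**

**Step 1. The search has bounded size and can be made accurate.** With accurate estimates, every call to Peel makes at most $2/\eta^2$ updates and fits at most $2^B$ polynomials. Comparison with $y^k$ gives $\|\hat p_Z\|^2\le C/s$ for every $Z$. By (P1), $\dim U_Z\le Cs^{-3}$. So each list has size at most $K$, and the whole search makes at most $K$ calls.

The gains and the forms $\Psi_Z$ are determined by at most $K$ tensors $\mathbb E_h[\varphi(I,z)z^{\otimes j}]$ with $|\varphi|\le1$ and $j\le4k$. It suffices to estimate them to Frobenius error $1/K$. Each is fixed before its batch is drawn. From $n$ samples, the estimator of Lemma 3(a) has mean squared Frobenius error at most $Kd^{4k}/n$.

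The estimator of $\operatorname{Res}$ in Lemma 3(b) is a bounded sum of products of linear forms, so its variance is at most $K/n$. By Chebyshev's inequality and a union bound, $Kd^{4k}$ samples make all estimates accurate with probability at least $0.95$.

**Step 2. The selected tuple is close to the experts.** By Proposition 3 and induction, each level $t\le M$ that is reached contains a tuple within $\delta_t$ of $t$ distinct experts. For any tuple of length $t\le M$, the small-ball condition, (P2) and (P3) give
$$c\max_m\prod_{r\le t}\|\theta_m-\hat\theta_r\|^2\le\operatorname{Res}\le C\max_m\prod_{r\le t}\|\theta_m-\hat\theta_r\|^2 .$$
The good tuple of length $M$ has $\operatorname{Res}\le C/\Gamma^2\le1/(2\Gamma)$. So the search stops at some level $t\le M$.

The selected tuple has $\operatorname{Res}\le2/\Gamma$. Every expert is therefore within $(C/\Gamma)^{1/(2M)}$ of one of its entries. For large $\Gamma_0$, this is below any prescribed constant $e_0<\lambda/2$. Separation then forces $t=M$ and a bijection between entries and experts. We relabel accordingly.

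**Step 3. Refinement contracts the error.** Let $e=\max_m\|\hat\theta_m-\theta_m\|\le e_0$. Fix $m$, and put $H=\mathbb E_0[\omega_m^2xx^\top]$ and $g=\mathbb E_0[\omega_m^2\ell_{\hat\theta_m}x]$.

The small-ball condition and (P2), applied to $\langle v,x\rangle\prod_{r\ne m}\langle\theta_m-\hat\theta_r,x\rangle$, give $H\succeq cI$. Moreover,
$$g=H(\theta_m-\hat\theta_m)+\mathbb E_0[\omega_m^2\ell_{\theta_m}x].$$
The last integrand vanishes on task $m$. On task $r\ne m$ it contains the factor $\langle\theta_r-\hat\theta_r,x\rangle^2$. Testing against unit vectors and using (P3), its expectation has norm at most $Ce^2$.

Whenever $\|\hat H-H\|\le c/2$, the new error is consequently at most
$$C\big(e^2+e\|\hat H-H\|+\|\hat g-g\|\big).$$
Take $e_0$ small. Then the error after round $r$ is at most $2^{-r}e_0$, provided that every round $r$ has $\|\hat H-H\|\le c'$ and $\|\hat g-g\|\le c'2^{-r}$ for a small constant $c'$.

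By Lemma 3(b), these two estimates have mean squared errors at most $Kd^2/n$ and $Kd/n$. Let $r_*=\lceil\log_2(1/\varepsilon)\rceil$, and in round $r$ use
$$n_r=K\big(r^2d^2+(r_*-r+1)^24^rd\big)$$
samples. By Chebyshev's inequality, the failure probabilities sum to at most $0.05$. Finally, $\sum_rn_r\le K(r_*^3d^2+d/\varepsilon^2)\le K(d^3+d/\varepsilon^2)$.

**Step 4. Operations and queries.** Apart from averaging and enumerating lists of size $K$, the algorithm solves linear systems, computes singular value decompositions, and maximizes quadratics over Euclidean balls. These are standard polynomial-time computations in dimension $Kd^{O(k)}$.

Every scalar statistic has second moment at most $V=Kd^{O(k)}$, and accuracy $a=\varepsilon d^{-O(k)}/K$ suffices for all of them. Clipping at $2V/a$ changes a mean by at most $a/2$. After clipping, average over the auxiliary variable of Lemma 3(a) and rescale. Each estimate then takes $N$ queries of tolerance $a^2/(4V)$. ∎

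**Remark 1 (Unbounded Computation).** Replace the output of Peel by a $1/\Gamma$-net of the whole radius-$\Gamma$ ball. There are then at most $e^{Kd}$ tuples, and median-of-means estimates all their residuals from $Kd$ samples. Steps 2 and 3 give recovery from $K(d^3+d/\varepsilon^2)$ samples for every $A$.

### B.5 Computational Limits

**Proof of Theorem 2.** Let $k=k(A)$, and take $(T,b)$ from Lemma 1(a). Write $A_m$ for the $m$th column of $A$, which is a positive multiple of $a_m$. Put $\gamma=1/(2|T|)$. In this proof, all constants depend only on $A$.

Each sample will have a *pattern* $S\subseteq T$, the set of experts that fail to predict its noiseless label. We choose the pattern laws so that no client sees anything in fewer than $k$ of these bits.

**Step 1. Construct the pattern measures.** We claim that there are nonnegative measures $\rho_m$ on the subsets of $T$, one for each $m\in T$, such that

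1. $\rho_m(S)=0$ whenever $m\in S$;
2. $\rho_m(T\setminus\{m\})>0$;
3. $\sum_{m\in T}A_m\,\rho_m\{S:S\supseteq U\}=\gamma^{|U|}b$ for every $U\subseteq T$ with $|U|<k$.

For $\sigma\ge0$ and $|S|<k$, define
$$\Lambda(S)=\sum_{\substack{S\subseteq U\subseteq T\\|U|<k}}(-1)^{|U\setminus S|}\Big(\gamma^{|U|}b-\sigma\sum_{m\in T\setminus U}A_m\Big).$$
By Möbius inversion, for $|U|<k$,
$$\sum_{S\supseteq U,\ |S|<k}\Lambda(S)=\gamma^{|U|}b-\sigma\sum_{m\in T\setminus U}A_m. \tag{6}$$
At $\sigma=0$,
$$\Lambda(S)=\gamma^{|S|}\,b\sum_{j=0}^{k-1-|S|}\binom{|T|-|S|}{j}(-\gamma)^j .$$
The terms of this alternating sum shrink by a factor of at least two, so the sum is at least $1/2$. By Lemma 1(a), $\Lambda(S)$ is then interior to $\operatorname{cone}\{A_m:m\in T\setminus S\}$ in $V_T$. It remains in that cone for some small $\sigma>0$, simultaneously for all $S$.

Write $\Lambda(S)=\sum_{m\in T\setminus S}\rho'_m(S)A_m$ with nonnegative coefficients, and set all other $\rho'_m(S)$ to zero. Let $\rho_m$ be $\rho'_m$ plus mass $\sigma$ at $T\setminus\{m\}$. Properties 1 and 2 are immediate, and Property 3 follows from (6). After scaling $b$ and all $\rho_m$ by a common factor, each $\rho_m$ has total mass at most one.

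**Step 2. Convert bits into regression samples.** Let $D=12M^2$. Let $P_j$ be the orthonormal Legendre polynomials on $[-1,1]$, and put $\psi_u=\sum_{j\le D}P_j(u)P_j$. Then $\int_{-1}^1P\psi_u=P(u)$ for every polynomial $P$ of degree at most $D$. Define
$$\phi_u=\frac12+\frac{1-\gamma}{\gamma}(\psi_0-\psi_u).$$
For a small $u_0\in(0,1)$ and all $|u|\le u_0$, this is a probability density on $[-1,1]$ that is at least $1/4$. By construction,
$$(1-\gamma)\delta_u+\gamma\phi_u\ \text{ has the same moments up to order }D\text{ as }\ (1-\gamma)\delta_0+\gamma\,\mathrm{Unif}[-1,1]. \tag{7}$$

Define a random map from $\beta\in\{0,1\}^d$ to a sample. Draw $u$ uniformly from $[-u_0,u_0]$. Set $x_j=u$ if $\beta_j=0$, and draw $x_j\sim\phi_u$ independently if $\beta_j=1$. Output $(x,u+\zeta)$.

**Step 3. Define the instances.** There is one instance for each injection $\iota:T\to\{M+1,\dots,d\}$. For $m\notin T$, let $\theta_m=e_m$ and let $\mu_m$ be uniform on $[-1,1]^d$. For $m\in T$, let $\theta_m=e_{\iota(m)}$ and generate a sample as follows.

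- With probability $\rho_m(S)$, select the pattern $S$. Set $\beta_{\iota(m')}=\mathbf 1_{m'\in S}$ for $m'\in T$. Draw all other bits independently from $\mathrm{Bernoulli}(\gamma)$, and apply the map of Step 2.
- With the remaining probability, output $(0,\zeta)$.

By Property 1, $y=x_{\iota(m)}+\zeta$ in both cases. So this is a valid task.

**Step 4. Verify regularity.** The experts are orthonormal. The uniform law on the cube is sub-Gaussian and satisfies the small-ball condition by Lemma 2. Now fix $m\in T$.

Given $u$ and the pattern, the coordinates outside $\iota(T)$ are independent, bounded and, by (7), centered. The coordinates in $\iota(T)$ contribute at most $\sqrt M$ to any unit linear form. Hoeffding's lemma gives the sub-Gaussian bound.

For the small-ball condition, consider the law $\mu'$ defined as follows. Draw $u$ as above and set $x_{\iota(m)}=u$. Make the other coordinates in $\iota(T)$ independent and uniform on $[-1,1]$. Draw all remaining coordinates independently from $(1-\gamma)\delta_u+\gamma\phi_u$. Property 2 and the bound $\phi_u\ge1/4$ give $\mu_m\ge c\mu'$.

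By (7), $\mu'$ has the same moments up to degree $D$ as a product measure whose marginals come from three fixed laws of infinite support. So the two moment bounds of Lemma 2 hold under $\mu'$ for every homogeneous $g$ of degree at most $D/4=3M^2$. The Paley–Zygmund inequality gives the small-ball condition for $\mu'$, and hence for $\mu_m$.

**Step 5. Bound the information in one query.** Identify patterns with elements of $\{0,1\}^T$. The pattern measure of client $i$ is $\sum_{m\in T}\alpha_{im}\rho_m$. By Property 3, it has mass $b_i$. Its density with respect to $\mathrm{Bernoulli}(\gamma)^T$ is $b_i+F_i$, where $F_i$ is orthogonal to all polynomials of degree below $k$.

Let $\mathcal D_i^0$ be the client law obtained by dropping $F_i$. It is a probability law and does not depend on $\iota$.

For a query $(i,\varphi)$, let $\Phi(\beta)\in[-1,1]$ be the mean of $\varphi$ under the map of Step 2. This function does not depend on $\iota$ either. In the orthonormal $\gamma$-biased Fourier basis,
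$$\mathbb E_{\mathcal D_i}\varphi-\mathbb E_{\mathcal D_i^0}\varphi=\sum_{U\subseteq T,\ |U|\ge k}\hat F_i(U)\,\hat\Phi(\iota(U)).$$
Choose $\iota$ uniformly. Parseval's identity gives $\mathbb E_\iota\hat\Phi(\iota(U))^2\le\binom{d-M}{|U|}^{-1}$. By Cauchy–Schwarz, the displayed difference has second moment at most $Cd^{-k}$. It therefore exceeds $\tau$ in absolute value with probability at most $Cd^{-k}/\tau^2$.

**Step 6. Conclude.** Let the oracle answer $\mathbb E_{\mathcal D_i^0}\varphi$ whenever that answer is valid, and the true mean otherwise. Consider the run in which every query receives the first answer. Its queries and its output are independent of $\iota$. By Step 5, the actual run differs from it with probability at most $CQd^{-k}/\tau^2$.

A vector is within $1/2$ of at most one standard basis vector. So $M$ vectors independent of $\iota$ approximate a given expert in $T$ with probability at most $M/(d-M)$. Success with probability $1/2$ thus requires
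$$\frac12\le\frac{M}{d-M}+\frac{CQ}{\tau^2d^{k}},$$
which gives $Q/\tau^2\ge cd^k$ for large $d$. ∎
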